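# Value of Nonlinear Signaling in Gaussian Quadratic Games with Multiple Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single sender who discloses a Gaussian state under quadratic costs loses nothing by using a linear policy. Velicheti, Bastopcu and Başar showed that linear policies also form Nash equilibria among several competing senders, and asked what other policies can achieve. We answer this, up to absolute constants, for the single-stage game with a $p$-dimensional state, a $t$-dimensional receiver action and $m\ge2$ senders. A sender's gain is the cost it saves relative to full revelation. If $t=1$, every equilibrium is weakly dominated for the senders by a linear one, and we describe all equilibrium payoffs. If $p,t\ge2$, the worst-case ratio between a sender's best equilibrium gain and its best linear equilibrium gain is $\Theta(\min\{p,t+m\})$. One equilibrium attains the lower bound for all senders at once. In particular, a planar action already allows a factor of order $m$. For planar actions it is also NP-hard to decide whether any equilibrium gives a sender a positive gain.

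## I. Introduction

Consider a controller that takes reports from several sensor vendors, each of whom has a stake in its decision. To predict how much the vendors will withhold, an analyst would usually fit a Gaussian model and solve for an equilibrium in linear policies. Two questions arise. Could all the vendors do much better in an equilibrium that this calculation misses? If so, which features of the system limit the error?

Communication between parties with different objectives was modeled in [2]. In Bayesian persuasion [3], [4], the sender commits to a disclosure rule before seeing the state. With several senders and finitely many states, [5] characterizes equilibria through the beliefs that no sender wishes to refine. Reference [6] studies zero-sum competition, and [7] proves hardness results for best responses and equilibria in finite games.

For a Gaussian state and quadratic costs, linear policies are optimal for one sender [8], also over several stages [9]. This can fail if the receiver is only approximately Bayesian [10]. The closest work to ours is [1], which builds on a condition from [8] to treat $m$ senders. It calls a posterior covariance *stable* if no sender prefers a larger one, computes stable covariances by optimizing for one sender at a time, and implements these with linear policies. It leaves open how much the restriction to linear policies matters, whether every stable covariance is achievable, and how to find admissible (undominated) equilibria. We know of no earlier bound comparing linear and general equilibria in this game.

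We show that the dimension $t$ of the action is decisive. For $t=1$, linear equilibria lose nothing, and the admissible ones are described by a convex program. For every $t$, no equilibrium gives a sender more than $O(\min\{p,t+m\})$ times its best linear equilibrium gain. The dependence on $t$ and $m$ is additive, although the gains can depend on $t(m+1)$ state coordinates. For all $p,t,m\ge2$, we construct a game in which one equilibrium attains this order for every sender, even when each sender is compared with its own favorite linear equilibrium. The same bounds hold for the receiver's excess cost. The main construction has $t=2$ and also yields NP-hardness. Along the way we find that stability is sufficient, but not necessary, for a covariance to arise in equilibrium.

The upper bound uses Warren's count of sign patterns [11] and Dudley's entropy method [12]. The planar construction uses the Klee–Minty cube [13], whose vertices all appear in one planar projection [14], and the Metropolis rule [15]. The hardness proof is in the spirit of [16], where one concave square makes quadratic programming hard.

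Section II gives the model. Section III studies general equilibria and solves the scalar case. Sections IV and V prove the upper and lower bounds. Section VI revisits the examples of [1], Section VII discusses two variants of the game, and Section VIII concludes.

*Notations:* We write $[m]=\{1,\dots,m\}$. The orthogonal projection onto a subspace $H$ is $P_H$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Euclidean norm is $\|\cdot\|$.

## II. System Model and Problem Formulation

We use the model of [1]. The state is $x\sim\mathbb N(0,\Sigma_x)$ in $\mathbb R^p$, with $\Sigma_x\succ O$. Senders $i\in[m]$, where $m\ge2$, simultaneously commit to Borel maps $\eta_i:\mathbb R^p\to\mathbb R^p$. The receiver $r$ observes $y=(\eta_i(x))_{i\in[m]}$ and chooses $u\in\mathbb R^t$. Player $i\in[m]\cup\{r\}$ minimizes
$$J_i=\mathbb E\|Q_ix+R_iu\|^2,$$
where $R_r^\top R_r$ is invertible. The receiver's best response is $u=F\hat x$, where
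$$F=-(R_r^\top R_r)^{-1}R_r^\top Q_r,\qquad \hat x=\mathbb E[x\mid y].$$
An *equilibrium* is a Nash equilibrium among the senders given this response. It is *linear* if every $\eta_i$ is linear.

Let $e=x-\hat x$ and $E=\mathbb E[ee^\top]$, so that $O\preceq E\preceq\Sigma_x$. Let $J_i^{\rm full}$ be the cost under full revelation. We define the *gain* of sender $i$ as $G_i=J_i^{\rm full}-J_i$, and the receiver's *excess cost* as $G_r=J_r-J_r^{\rm full}$. Since $\mathbb E[\hat xe^\top]=O$, expanding the squares gives
$$G_i=\mathbb E[q_i(e)],\qquad q_i(v)=(Fv)^\top B_iv,\tag{1}$$
where $B_i=R_i^\top(2Q_i+R_iF)$ for a sender and $B_r=R_r^\top R_rF$. We write $q_i(v)=v^\top V_iv$ with $V_i$ symmetric. For senders, this is the matrix $V_i$ of [1].

Conversely, any $F,B_1,\dots,B_m\in\mathbb R^{t\times p}$ arise from the costs
$$J_r=\mathbb E\|Fx-u\|^2,\qquad J_i=\mathbb E\|\tfrac12(F-B_i)x-u\|^2.\tag{2}$$
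We may therefore specify a game by $\Sigma_x$, $F$ and the senders' forms $q_i$. In that case $q_r(v)=\|Fv\|^2$.

**Definition 1.** Let $G_i^{\rm lin}$ be the supremum of $G_i$ over linear equilibria. The *value of nonlinear signaling* $\mathcal R(p,t,m)$ is the least constant such that $G_i\le\mathcal R(p,t,m)\,G_i^{\rm lin}$ for every game with these parameters, every equilibrium and every sender.

Put $\|v\|_x^2=v^\top\Sigma_x^{-1}v$. A linear change of state coordinates preserves payoffs and linearity, so in general arguments we may take $\Sigma_x=I$.

## III. Equilibria in General Policies

The directions that every sender is willing to conceal form the closed symmetric cone
$$K=\{v\in\mathbb R^p:\ q_i(v)\ge0\text{ for all }i\in[m]\}.$$

### A. Necessary and Sufficient Conditions

Suppose that additional information changes the estimate from $\hat x$ to $\hat x'$. The vectors $x-\hat x'$ and $\hat x'-\hat x$ are uncorrelated, so the new gain is
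$$G_i'=G_i-\mathbb E[q_i(\hat x'-\hat x)].\tag{3}$$
The next two lemmas adapt the refinement principle of [5] to deterministic policies.

**Lemma 1.** *In every equilibrium, $e\in K$ almost surely.*

**Proof:** Each set $\{q_i<0\}$ is a countable union of closed balls. If the claim fails, there are therefore a sender $i$ and a closed ball $U\subset\{q_i<0\}$ such that $A=\{e\in U\}$ has positive probability. The error $e$ is a Borel function of $x$. Sender $i$ can thus append the bit $1_A$ to its signal, using a Borel injection of $\mathbb R^p\times\{0,1\}$ into $\mathbb R^p$.

Let $\pi=\mathbb P(A\mid y)$ and $\mu=\mathbb E[e1_A\mid y]$. On $A$ we have $\hat x'-\hat x=\mu/\pi$, which lies in $U$ by convexity. Off $A$ we have $\hat x'-\hat x=-\mu/(1-\pi)$, a scalar multiple of a point of $U$. Hence $q_i(\hat x'-\hat x)\le0$ almost surely, with strict inequality on $A$. By (3), the deviation is profitable. ∎

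**Lemma 2.** *Suppose that all senders use the same policy, and that for almost every $y$ the conditional law of $x$ is carried by a translate of a subspace $H_y\subseteq K$. Then the profile is an equilibrium.*

**Proof:** Since $m\ge2$, a unilateral deviation can only add information. Both $\hat x$ and $\hat x'$ lie in the given translate of $H_y$. Thus $\hat x'-\hat x\in K$, and (3) gives $G_i'\le G_i$. ∎

### B. Linear Equilibria and Stable Posteriors

**Lemma 3.** *The payoff vectors of linear equilibria are exactly those given by $G_i=\sum_jq_i(v_j)$, where $(v_j)$ is a $\|\cdot\|_x$-orthonormal basis of a subspace $H\subseteq K$. In particular,*
$$q_i(v)\le G_i^{\rm lin}\|v\|_x^2\qquad\text{for all }v\in K.\tag{4}$$
*If $q_i$ vanishes on the intersection of $K$ with some hyperplane through the origin, then*
$$G_i^{\rm lin}=\max\{q_i(v):v\in K,\ \|v\|_x\le1\}.\tag{5}$$

**Proof:** Take $\Sigma_x=I$. A linear profile has $e=P_Hx$, where $H$ is the common kernel of the policies. In an equilibrium, Lemma 1 and the closedness of $K$ give $H\subseteq K$. Conversely, if $H\subseteq K$, the common policy $P_{H^\perp}x$ is an equilibrium by Lemma 2. Taking $H=\mathbb Rv$ gives (4). For (5), choose the basis of $H$ so that at most one of its vectors lies outside the hyperplane. ∎

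By [1, Lemma 6], the posterior covariance $\Sigma_x-E$ is stable exactly when $E^{1/2}V_iE^{1/2}\succeq O$ for all $i\in[m]$. Equivalently, $\operatorname{range}(E)\subseteq K$.

**Proposition 1.** *Every stable posterior covariance is induced by an equilibrium. Any profile that induces one satisfies $G_i\le G_i^{\rm lin}$ for every player.*

**Proof:** Choose coordinates in which $\Sigma_x=I$ and $E=\operatorname{diag}(\lambda_j)$, with $\lambda_j\in[0,1]$. Pick $\tau_j\in[0,\infty]$ such that $\mathbb E[x_j^21_{\{|x_j|<\tau_j\}}]=\lambda_j$. Let every sender transmit the vector with entries $x_j1_{\{|x_j|\ge\tau_j\}}$. The error has entries $x_j1_{\{|x_j|<\tau_j\}}$. It has covariance $E$ and lies in $H=\operatorname{range}(E)\subseteq K$, so Lemma 2 applies.

For the second claim, $E\preceq P_H$ and $P_HV_iP_H\succeq O$ give $Tr(V_iE)\le Tr(V_iP_H)\le G_i^{\rm lin}$. ∎

An equilibrium that beats all linear ones must therefore have an unstable covariance.

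### C. Scalar Actions

**Theorem 1.** *Let $t=1$, and write $F=f^\top$ and $B_i=b_i^\top$. The equilibrium payoff vectors are exactly those given by $G_i=b_i^\top h$, $i\in[m]\cup\{r\}$, with $h$ in the convex set*
$$\mathcal C=\{h\in\mathbb R^p:\ \|h\|_x^2\le f^\top h,\ \ b_i^\top h\ge0\text{ for all }i\in[m]\}.$$
*Every equilibrium is weakly dominated for all senders by a linear equilibrium that conceals at most one direction. Hence $\mathcal R(p,1,m)=1$.*

**Proof:** Given an equilibrium, put $h=Ef$. By (1), $G_i=b_i^\top h$, which is nonnegative by Lemma 1. Also, $E\preceq\Sigma_x$ implies $E\Sigma_x^{-1}E\preceq E$. Thus $h\in\mathcal C$.

Conversely, $h=0$ corresponds to full revelation. If $0\ne h\in\mathcal C$, then $f^\top h>0$, so $h\in K$. The matrix $E=hh^\top/(f^\top h)$ satisfies $E\preceq\Sigma_x$ and $Ef=h$, and it arises in equilibrium by Proposition 1. The linear equilibrium with $H=\mathbb Rh$ multiplies all of these payoffs by $f^\top h/\|h\|_x^2\ge1$. ∎

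Maximizing a weighted sum of gains over all equilibria is thus a second-order cone program. Positive weights give admissible equilibria.

## IV. Upper Bounds for Vector Actions

We will use the following fact twice. For any seminorm $\nu$, Jensen's inequality gives $\mathbb E\nu(\hat x)^2\le\mathbb E\nu(x)^2$, and hence
$$\mathbb E\nu(e)^2\le4\,\mathbb E\nu(x)^2.\tag{6}$$

We also need three standard results, in which $g$ is a standard Gaussian vector.

- *Warren's bound* [11, Theorem 3]. If $n\ge D$, then $n$ polynomials of degree at most two in $D$ real variables take at most $(22n/D)^D$ sign patterns in $\{\pm1\}^n$.
- *Dudley's inequality* [12, Section 8.1]. The mean of $\sup_{w\in T}w^\top g$ is at most an absolute constant times $\int_0^\infty\sqrt{\ln N(T,\delta)}\,d\delta$, where $N(T,\delta)$ is the Euclidean covering number.
- *The Gaussian Poincaré inequality.* A 1-Lipschitz function of $g$ has variance at most one.

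**Lemma 4.** *Let $\beta:\mathbb R^t\times\mathbb R^m\to\mathbb R^p$ be bilinear, and let $T$ be the set of unit vectors in its image. Define the seminorm $\nu(v)=\sup_{w\in T}|w^\top v|$, with $\nu=0$ if $T$ is empty. Then $\mathbb E\nu(g)^2\le C_0(t+m)$ for an absolute constant $C_0$.*

**Proof:** We use Dudley's random separation argument [12, Section 8.3]. Put $D=t+m$. Take $M$ points of $T$ at mutual distance at least $\delta\in(0,1]$, and put $\kappa=(\ln M)/D$. We claim that
$$\kappa\le2\ln(154/\delta).\tag{7}$$
We may assume $\kappa\ge1$. Then $n=\lceil2\pi(\ln M)/\delta\rceil$ satisfies $D\le n\le7D\kappa/\delta$.

Draw independent standard Gaussian vectors $g_1,\dots,g_n$. The hyperplane $g_j^\perp$ separates two unit vectors with probability equal to their angle divided by $\pi$. For two of our points, this is at least $\delta/\pi$. Some pair remains unseparated with probability at most $\binom M2\exp(-n\delta/\pi)<1$.

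For a suitable draw, the quadratic polynomials $(u,\lambda)\mapsto g_j^\top\beta(u,\lambda)$ therefore take at least $M$ sign patterns in $\{\pm1\}^n$. Warren's bound gives $\exp(\kappa)\le22n/D\le154\kappa/\delta$. Since $\ln\kappa\le\kappa/2$, (7) follows.

A maximal $\delta$-separated set is a $\delta$-net, so $\ln N(T,\delta)\le2D\ln(154/\delta)$ for $\delta\le1$. The set $T$ is symmetric and has diameter at most two. Dudley's inequality thus gives $\mathbb E\nu(g)=O(\sqrt D)$. Finally, $\nu$ is 1-Lipschitz, so $\nu(g)$ has variance at most one. ∎

**Theorem 2.** *There is an absolute constant $C$ such that every equilibrium satisfies*
$$G_i\le\min\{p,\ C(t+m)\}\,G_i^{\rm lin}\qquad\text{for all }i\in[m]\cup\{r\}.$$

**Proof:** Take $\Sigma_x=I$. By Lemma 1 and (4), $G_i\le G_i^{\rm lin}\,\mathbb E\|e\|^2\le p\,G_i^{\rm lin}$.

For the second bound, we shorten the error without changing any payoff. Let $Z=\operatorname{range}(F^\top)$, and let $\nu$ be the seminorm of Lemma 4 for
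$$\beta(u,\lambda)=P_{Z^\perp}\sum_{j=1}^m\lambda_jB_j^\top u.$$
Given $v\in K$, put $u=Fv$ and let $\tilde v$ be the orthogonal projection of $v$ onto
$$W=Z\oplus\{\beta(u,\lambda):\lambda\in\mathbb R^m\}.$$
Since $W$ contains $Z$, we have $F\tilde v=u$. Since $W$ contains each $B_j^\top u$, we have $u^\top B_j\tilde v=u^\top B_jv$. Thus $q_j(\tilde v)=q_j(v)$ for all players $j$, and in particular $\tilde v\in K$.

Every unit vector of the second summand of $W$ lies in $T$. Hence (4) gives
$$q_i(v)=q_i(\tilde v)\le G_i^{\rm lin}\|\tilde v\|^2\le G_i^{\rm lin}\big(\|P_Zv\|^2+\nu(v)^2\big).$$
Put $v=e$ and take expectations. We have $\mathbb E\|P_Ze\|^2\le t$, while (6) and Lemma 4 give $\mathbb E\nu(e)^2\le4C_0(t+m)$. ∎

One might hope to recover most of the loss by letting the state select among a few linear equilibria. The next result limits this approach.

**Proposition 2.** *If $e$ lies almost surely in a union of $N$ subspaces $H_1,\dots,H_N\subseteq K$, then $G_i\le16\ln(2N)\,G_i^{\rm lin}$ for every player.*

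**Proof:** Take $\Sigma_x=I$ and put $L=G_i^{\rm lin}$. By (4), we may assume $L>0$. The matrices $M_j=P_{H_j}V_iP_{H_j}$ are positive semidefinite, and have trace at most $L$ by Lemma 3. Therefore
$$\mathbb E\exp\frac{x^\top M_jx}{4L}=\det\Big(I-\frac{M_j}{2L}\Big)^{-1/2}\le\Big(1-\frac{Tr\,M_j}{2L}\Big)^{-1/2}\le\sqrt2.$$
Define a seminorm by $\nu(v)^2=\max_jv^\top M_jv$. Jensen's inequality gives $\mathbb E\nu(x)^2\le4L\ln(\sqrt2N)$. Since $q_i(e)\le\nu(e)^2$, the claim follows from (6). ∎

## V. Games that Attain the Upper Bound

### A. A Planar Action and Many Senders

We design the costs so that concealing anything about the action requires concealing a direction that moves order $d$ other coordinates. A linear equilibrium can profit from only one such direction, so it leaves the action with error variance $O(1/d)$. A nonlinear policy can choose among exponentially many directions and keep this variance bounded away from zero.

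The first step encodes $d$ binary choices with a single square. For $a\in\mathbb R^d$, put $a_0=0$ and
$$c_k=1+\frac{a_{k-1}}{10},\qquad \ell_k^\pm=c_k\mp a_k,\qquad \Delta=\sum_{k=1}^d100^k\,\ell_k^+\ell_k^-.$$
The inequalities $\ell_k^\pm\ge0$ define a Klee–Minty cube. Its vertex $a(\sigma)$, for $\sigma\in\{\pm1\}^d$, is defined recursively by $a_k=\sigma_kc_k$.

**Lemma 5.**

1. *The function $\Delta+100^da_d^2$ is affine in $a$.*
2. *If all $\ell_k^\pm\ge0$ and $\Delta\le1$, then for every $k$,*
$$\tfrac89\le c_k\le\tfrac{10}9,\qquad \min\{\ell_k^+,\ell_k^-\}\le\tfrac1{80},\qquad \tfrac45\le|a_k|\le\tfrac{10}9.$$
3. *At $a(\sigma)$ we have $\Delta=0$, $\ell_k^{\sigma_k}=0$ and $\ell_k^{-\sigma_k}\ge16/9$.*

**Proof:** We have
$$100^k\ell_k^+\ell_k^-=100^k(1+a_{k-1}/5)+100^{k-1}a_{k-1}^2-100^ka_k^2,$$
and the squares telescope. This proves 1.

On the cube, $|a_k|\le c_k$. Induction gives $|a_k|\le10/9$, and hence the bounds on $c_k$. Since $\ell_k^++\ell_k^-=2c_k\ge16/9$, statement 3 follows.

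On the cube every term of $\Delta$ is nonnegative, so $\Delta\le1$ implies $\ell_k^+\ell_k^-\le1/100$. The larger factor is at least $8/9$, so the smaller is at most $9/800<1/80$. Finally, $|a_k|=c_k-\min\{\ell_k^+,\ell_k^-\}\ge4/5$. ∎

The game has state $x=(\xi,\zeta,\omega)$ with independent blocks
$$\xi\sim\mathbb N(0,I_d),\qquad \zeta=(z,a,w)\sim\mathbb N(0,100d\,I_{2d+1}),\qquad \omega\sim\mathbb N(0,1),$$
where $z\in\mathbb R$ and $a,w\in\mathbb R^d$. We use the same letters for the coordinates of a direction $v$, and set $Fv=(z,a_d)$. There is one sender for each of the following $5d+3$ functions, with $k\in[d]$:
$$\ell_k^\pm,\qquad 1-\Delta,\qquad 4-a_d^2,\tag{8}$$
$$\pm\xi_k-w_k+2\ell_k^\pm,\qquad w_k,\qquad \frac4d\sum_{j=1}^dw_j-1.\tag{9}$$
The sender for a function $f$ has the quadratic form $z^2f(v/z)$. By Lemma 5, this is $z$ times a linear function of $v$, plus a multiple of $a_d^2$. It is therefore of the form (1), and (2) supplies the costs. No form depends on $\omega$.

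**Lemma 6.** *In this game, $G_i^{\rm lin}\le160/d$ for every player.*

**Proof:** If $v\in K$ has $z=0$, the constraint $4z^2-a_d^2\ge0$ forces $Fv=0$, so all forms vanish at $v$. By (5) and homogeneity, it suffices to bound $q_i(v)/\|v\|_x^2$ for $v\in K$ with $z=1$. At such a point all functions in (8) and (9) are nonnegative.

The two functions $\pm\xi_k-w_k+2\ell_k^\pm$ sum to $4c_k-2w_k$. Hence $0\le w_k\le20/9$, and each of the two is at most $40/9$. Together with Lemma 5, this shows that every function in (8) and (9) is at most $8$. The same holds for $q_r(v)=1+a_d^2$.

The constraint that contains the smaller of $\ell_k^\pm$ gives $|\xi_k|\ge w_k-1/40$. Thus $\sum_k|\xi_k|\ge d/4-d/40=9d/40$. By the Cauchy–Schwarz inequality, $\|v\|_x^2\ge\|\xi\|^2\ge d/20$. The ratio is therefore at most $160/d$. ∎

Let $\mathcal S$ be the set of $s\in\{-1,0,1\}^d$ with at least $d/2$ nonzero entries. For $s\in\mathcal S$, put $\sigma_k=1$ if $s_k\ge0$ and $\sigma_k=-1$ otherwise. Define the direction $v(s)$ by
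$$\xi=s,\qquad z=1,\qquad a=a(\sigma),\qquad w_k=|s_k|,\qquad\omega=0.$$

**Lemma 7.** *Each $v(s)$ lies in $K$. For every player $i$ there are $k\in[d]$ and $\tau\in\{\pm1\}$ such that $q_i(v(s))\ge1$ for all $s\in\mathcal S$ with $s_k=\tau$.*

**Proof:** Consider the pairs $\ell_k^\pm$ and $\pm\xi_k-w_k+2\ell_k^\pm$ at $v(s)$. By Lemma 5, the members with sign $\sigma_k$ equal zero. The members with sign $-\sigma_k$ are at least $16/9$ and $32/9-2=14/9$, respectively. For these senders, take $\tau$ opposite to the sender's sign.

The function $w_k$ is nonnegative and equals one when $s_k=1$. The remaining three functions and $q_r$ are at least one for every $s\in\mathcal S$. ∎

**Theorem 3.** *For every $d\ge1$, the game above has $t=2$, $m=5d+3$ and $p=3d+2$. It has an equilibrium in which, for every $i\in[m]\cup\{r\}$,*
$$G_i\ge\frac1{30},\qquad\text{whereas}\qquad 0<G_i^{\rm lin}\le\frac{160}d.$$

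**Proof:** The bounds on $G_i^{\rm lin}$ follow from (4) and Lemmas 6 and 7. To build the equilibrium, we pool pairs of states that differ by some $v(s)$, in such a way that both are equally likely given the signal.

Write $\bar x=(\xi,\zeta)$, and write $\bar v(s)=(s,g(s))$ for the corresponding part of $v(s)$. Let $\psi$ be the density of $\zeta$. For $b\in\mathbb R$, define
$$\kappa(b,\pm1)=\tfrac12\min\{\varphi(b),\varphi(b\pm1)\},\qquad \kappa(b,0)=\varphi(b)-\kappa(b,1)-\kappa(b,-1).$$
These numbers are nonnegative, and $\kappa(b+j,-j)=\kappa(b,j)$. For $s\in\mathcal S$ and $\epsilon\in\{\pm1\}$, put
$$\mu(\bar x;s,\epsilon)=\tfrac12\min\{\psi(\zeta),\psi(\zeta+\epsilon g(s))\}\prod_{k=1}^d\kappa(\xi_k,\epsilon s_k).$$
Then
$$\mu(\bar x+\epsilon\bar v(s);s,-\epsilon)=\mu(\bar x;s,\epsilon).\tag{10}$$
Moreover, $\sum_{s,\epsilon}\mu(\bar x;s,\epsilon)$ is at most the density $\psi(\zeta)\prod_k\varphi(\xi_k)$ of $\bar x$.

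*The policy.* Use $\Phi(\omega)$ as a uniform random number to select the label $(s,\epsilon)$ with probability $\mu(\bar x;s,\epsilon)$ divided by the density of $\bar x$. With the remaining probability, select no label. If there is a label, transmit $s$ and the point $\bar x+\epsilon\bar v(s)/2$. Otherwise transmit a null symbol and $\bar x$. Coding the symbol by an integer makes this a deterministic Borel map from $\mathbb R^p$ to $\mathbb R^p$. All senders use it.

*Equilibrium.* Given $s$ and the transmitted point, (10) shows that $\epsilon$ is uniform on $\{\pm1\}$. Hence $e$ equals $\pm v(s)/2$ plus a vector along the $\omega$-axis. The plane spanned by $v(s)$ and that axis lies in $K$. After the null symbol, $e$ lies on the $\omega$-axis. Lemma 2 shows that the profile is an equilibrium, and
$$G_i=\tfrac14\sum_{s\in\mathcal S}\mathbb P(s\text{ is sent})\,q_i(v(s)).\tag{11}$$

*The gains.* Let $\alpha=\int\kappa(b,\pm1)\,db=\Phi(-1/2)>0.3$. Let $S$ be a random vector with independent entries, equal to each of $\pm1$ with probability $\alpha$ and to $0$ otherwise. Since $\|g(s)\|^2\le1+(10/9)^2d+d\le4d$, we have
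$$\int\min\{\psi(\zeta),\psi(\zeta\pm g(s))\}\,d\zeta=2\Phi\Big(-\frac{\|g(s)\|}{20\sqrt d}\Big)\ge2\Phi(-0.1)>0.9.$$
Thus $\mathbb P(s\text{ is sent})\ge0.9\,\mathbb P(S=s)$ for all $s\in\mathcal S$.

Take $k$ and $\tau$ from Lemma 7. Since $2\alpha>1/2$, with probability at least $1/2$ at least half of the entries of $S$ other than $S_k$ are nonzero. Hence $\mathbb P(S\in\mathcal S,\ S_k=\tau)\ge\alpha/2$. All terms of (11) are nonnegative, so $G_i\ge\frac14(0.9)(0.15)>\frac1{30}$. ∎

**Remark 1.** The error in this equilibrium lies in at most $3^d$ subspaces of $K$, so the logarithm in Proposition 2 has the right order. That proposition also shows that exponentially many subspaces in $d$ are necessary for a constant gain in this game. For $d>4800$, Proposition 1 shows that the equilibrium covariance is not stable.

### B. Two Senders and Many Action Coordinates

**Proposition 3.** *There is an absolute constant $c_0>0$ such that, for every $d\ge1$, some game with $m=2$ and $p=t=d+1$ has an equilibrium with $G_i\ge c_0d$ and $0<G_i^{\rm lin}\le15$ for every player.*

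**Proof:** Let $x=(z,\xi)\sim\mathbb N(0,I_{d+1})$ with $z$ scalar. Let $F=I$ and
$$q_1=4\|\xi\|^2-dz^2,\qquad q_2=4dz^2-\|\xi\|^2.$$
Then $K=\{\|\xi\|^2/4\le dz^2\le4\|\xi\|^2\}$ meets $\{z=0\}$ only at the origin. On unit vectors of $K$ we have $q_1\le4$, $q_2\le15$ and $q_r=1$. All three forms are positive when $dz^2=\|\xi\|^2>0$. Now (5) gives the bounds on $G_i^{\rm lin}$.

Let both senders transmit $\operatorname{sign}(z)\,x$ if $x\in K$, and $x$ otherwise. Each posterior is a point mass or is uniform on a pair $\{\pm x\}\subset K$. By Lemma 2 this is an equilibrium, and $e=x1_{\{x\in K\}}$.

Consider the event that $z^2$ and $\|\xi\|^2/d$ both lie in $[1/2,1]$. On this event $x\in K$, and all three forms are at least $d/2$. Its probability is positive for each $d$ and has a positive limit by the central limit theorem. It is therefore bounded below uniformly in $d$. ∎

### C. The Value of Nonlinear Signaling

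**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $p,t,m\ge2$, some game with these parameters has an equilibrium satisfying*
$$G_i\ge c\min\{p,t+m\}\,G_i^{\rm lin}>0\qquad\text{for all }i\in[m]\cup\{r\}.$$
*Consequently, for $p,t,m\ge2$,*
$$\mathcal R(p,t,m)=\Theta(\min\{p,t+m\}).$$

**Proof:** Either construction can be enlarged by duplicating a sender, adding zero rows to $F$ and the $B_i$, and adding independent state coordinates on which no form depends. If the new coordinates are revealed, the equilibrium persists by Lemma 2 and has the same payoffs. Formula (5) still applies and gives the same $G_i^{\rm lin}$.

Put $n=\min\{p,t+m\}$, $n_1=\min\{p,m\}$ and $n_2=\min\{p,t\}$, so that $n\le n_1+n_2$. If $n_1\ge\max\{8,n/2\}$, use Theorem 3 with
$$d=\lfloor(n_1-3)/5\rfloor\ge n_1/12\ge n/24.$$
Otherwise $n\le2n_2$ or $n\le n_2+7$. In both cases $n\le9n_2/2$, and we use Proposition 3 with $d=n_2-1\ge n/9$. Theorem 2 gives the matching upper bound. ∎

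### D. Hardness for Planar Actions

The tractability of the scalar case also ends at $t=2$.

**Theorem 5.** *For games with $t=2$, $\Sigma_x=I$ and rational cost matrices, where $p$ and $m$ are part of the input, it is NP-hard to distinguish between the following cases:*

- *(a) some linear equilibrium gives every sender a positive gain;*
- *(b) in every equilibrium, the receiver almost surely takes its full-information action.*

**Proof:** Take a 3-SAT formula on $d$ variables, with three literals in each clause. Use the state $(z,a)$, the map $Fv=(z,a_d)$ and the senders in (8). For each clause, add a sender with the function $2+\sum\pm a_k$. The sum runs over the literals of the clause, with a minus sign for a negated variable. Form the costs as before. All coefficients have $O(d)$ digits.

Suppose that the functions in (8) are nonnegative at $a$, and read $a_k>0$ as "true". By Lemma 5, a satisfied clause has value at least $2+4/5-20/9>0$. A violated clause has value at most $2-12/5<0$.

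If $\sigma$ is a satisfying assignment, all functions other than the $\ell_k^\pm$ are positive at $a(\sigma)$. The $\ell_k^\pm$ are affine, are nonnegative at $a(\sigma)$, and equal one at the origin. All functions are thus positive at $(1-\delta)a(\sigma)$ for small $\delta>0$. Lemma 3 gives (a).

If the formula is unsatisfiable, every $v\in K$ has $z=0$, and hence $Fv=0$. Lemma 1 gives $Fe=0$ almost surely, which is (b). ∎

Unless P = NP, no polynomial-time algorithm can therefore approximate a sender's best equilibrium gain within any multiplicative factor. This holds over linear equilibria and over all equilibria.

## VI. Numerical Results

We evaluate Theorem 1 in closed form on the scalar examples of [1, Section VI]. There $x=(z,\theta_1,\dots,\theta_m)$ has unit variances, the $\theta_i$ are uncorrelated, and $\operatorname{Cov}(z,\theta_i)=\rho$ with $m\rho^2<1$. The costs are $J_i=\mathbb E(z+\theta_i-u)^2$ and $J_r=\mathbb E(z-u)^2$. Thus $f^\top x=z$ and $b_i^\top x=-(z+2\theta_i)$.

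*1) Cooperation is an equilibrium.* Maximize the average of the $b_i^\top h$ over the ellipsoid $\|h\|_x^2\le f^\top h$, which contains $Ef$ for every policy profile. The maximizer is symmetric in the senders. With $\Lambda=\sqrt{1+4\rho+4/m}$, it gives
$$G_i=\frac{\Lambda-1-2\rho}2>0,\qquad J_r=\frac12\Big(1-\frac{1+2\rho}\Lambda\Big).$$
The maximizer therefore lies in $\mathcal C$, so the cooperative optimum is itself a linear equilibrium. The gap between cooperation and competition reported for this example in [1] comes from the choice of equilibrium. For $m=3$ and $\rho=0.1$, the costs are as follows.

| Equilibrium | $\sum_iJ_i$ | $J_r$ |
|---|---|---|
| Full revelation | 3 | 0 |
| Algorithm 3 of [1], any order (Table I there) | 2.5308 | 0.0348 |
| Theorem 1, equal weights | 2.3201 | 0.1371 |

*2) Many senders.* Let $\rho=0$. The equilibrium above gives every sender $(\sqrt{1+4/m}-1)/2\ge1/(m+1)$.

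Now consider Algorithm 3 of [1]. When it reaches a sender, that sender's $\theta_i$ is independent of $z$ and of everything revealed so far. If the error variance of $z$ is then $s$, the algorithm reveals the negative eigendirection of
$$-\begin{bmatrix}s&\sqrt s\\ \sqrt s&0\end{bmatrix}$$
in standardized coordinates. This direction is $(\lambda,\sqrt s)$, where $\lambda=(s+\sqrt{s^2+4s})/2>\sqrt s$. The error variance becomes $s^2/(\lambda^2+s)<s/2$.

Each of the $m!$ orders thus ends with $J_r<2^{-m}$. By the Cauchy–Schwarz inequality, $G_i\le2\sqrt{J_r}<2^{1-m/2}$. The convex program improves every sender's gain by a factor exponential in $m$.

## VII. Discussion on Other Game Structures

Section V of [1] allows several receivers who observe the same signals. The receiver in Theorems 3 and 5 can be split into two, with costs $\mathbb E(z-u_1)^2$ and $\mathbb E(a_d-u_2)^2$. This leaves the senders' game unchanged. The factor of order $m$ in the senders' gains and the hardness result therefore appear already with two scalar receivers.

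Section VII of [1] considers a leader who commits before a follower. It proposes to optimize the leader's cost over the covariances that are stable for the follower. Over Borel policies, this program can underestimate the leader's gain by a factor of order $p$. To see this, take the game of Proposition 3 with sender 1 as leader. A subspace on which $q_2\ge0$ has dimension at most one, so the program yields a gain of at most $4$. If the leader instead commits to the policy in that proposition, then $q_2$ is positive on almost every concealed direction. By (3), every best response of the follower leaves $\hat x$ unchanged, and the leader gains at least $c_0(p-1)$.

## VIII. Conclusion and Future Direction

In the single-stage Gaussian quadratic game with at least two senders, linear equilibria lose nothing when the action is scalar. For $p,t\ge2$, they lose a worst-case factor $\Theta(\min\{p,t+m\})$ of the gain over full revelation. They can understate the receiver's excess cost by the same factor.

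We have not optimized the constants. The planar construction uses coefficients exponential in $m$, and we do not know whether polynomially bounded data allow the same gap. The corresponding ratio for the multi-stage game is also open.
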